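# A Short Convergence Proof for Bayesian Monte-Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Monte-Carlo Tree Search keeps a probability distribution over the value of each tree node, and uses its mean and standard deviation to decide where to sample. Tesauro, Rajan and Segal, who introduced the method, sketched proofs that these distributions converge to the minimax values, both off-policy and on-policy. This paper gives a complete and simpler proof of both theorems. We track a single quantity, the mean squared distance from a node's distribution to its true value. It is subadditive under MAX and MIN, and Gaussian approximation leaves it unchanged. One argument therefore covers exact and approximate inference, with no asymptotic expansion, no estimate of approximation error, and no assumption that sibling values are distinct.

## 1 INTRODUCTION

*Monte-Carlo Tree Search* (MCTS) evaluates the moves of a sequential decision problem by repeated simulation. Its best-known form, UCT [9], stores an average reward at each node and descends the tree by the UCB1 bandit rule [1]. Tesauro, Rajan and Segal [12] replaced the averages by distributions. The leaves hold Bayesian posteriors, and each interior node holds the distribution of the maximum or minimum of its children, computed exactly or by Gaussian approximation.

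The main theorem of [12] states that under the sampling policy Bayes-UCT2, every node's distribution converges with probability 1 to a point mass at its minimax value. A companion theorem gives the same conclusion for any policy that samples every leaf infinitely often. The sketched proofs expand the log posterior around its peak, and then make three inductions over the tree. One of these relies on gaps between sibling values, and two need supplementary arguments for the Gaussian case.

Most of this work comes from asking what the distributions look like. We ask only for their second moment about the true value. Gaussian approximation may change the shape of a distribution considerably, but it preserves that moment exactly. This reduces the analysis of inference to the inequality

$$\text{error at a node} \;\le\; \text{sum of the errors at the leaves below it},$$

which holds at every trial. Its proof is the only induction in the paper.

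Sections 2 and 3 define the model and the algorithm, and section 3.1 contains the whole proof. The only outside tools are the strong law of large numbers, Chebyshev's inequality, and the mean and variance of a beta distribution.

## 2 BANDIT TREE BACKGROUND

A *bandit tree* is a fixed finite rooted tree whose interior nodes are labeled MAX or MIN. Each leaf $\ell$ pays 1 with probability $p_\ell\in(0,1)$ and 0 otherwise. The minimax value of a leaf is $V_\ell=p_\ell$. The value $V_v$ of an interior node is the maximum or minimum of its children's values, according to its label. We write $L(v)$ for the set of leaves in the subtree rooted at $v$.

A *trial* follows a path from the root to a leaf and observes one payoff. It *visits* the nodes on that path. All limits are taken as the number of trials tends to infinity.

As usual, we draw the payoffs in advance. Each leaf $\ell$ has its own sequence of independent Bernoulli($p_\ell$) variables, and the $k$-th visit to $\ell$ reveals the $k$-th term. Let $G$ be the event that, for every leaf $\ell$, the average of the first $n$ terms tends to $p_\ell$ as $n\to\infty$. By the strong law, $G$ has probability 1. This event does not depend on the sampling policy, and our arguments apply to each run in $G$ individually.

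## 3 BAYES-UCT FORMALISM

Each leaf $\ell$ has a prior density on $(0,1)$ of the form

$$h(x)\,x^{\alpha-1}(1-x)^{\beta-1}, \tag{1}$$

where $\alpha,\beta>0$, and $h\ge0$ is bounded on $(0,1)$ and is continuous and positive at $p_\ell$. Different leaves may have different priors. The theorems of [12] assume a strictly positive density with bounded derivatives. Such a density is bounded and continuous, so it has the form (1) with $\alpha=\beta=1$. Every beta prior also has this form. After $W$ wins in $n$ visits, the posterior density is proportional to (1) multiplied by $x^W(1-x)^{n-W}$.

Each node $v$ holds a distribution $P_v$, with mean $\mu_v$ and standard deviation $\sigma_v$. It is computed from the current posteriors of the leaves in $L(v)$ by two operations:

- COMBINE replaces two distributions by the distribution of $\max(X,Y)$ or $\min(X,Y)$, where $X$ and $Y$ are independent draws from them.
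- MATCH replaces a distribution by the Gaussian with the same mean and variance.

In *exact inference*, a leaf holds its posterior. An interior node merges its children's distributions two at a time by COMBINE, using max or min according to its label. In *Gaussian inference*, MATCH is also applied to each leaf posterior and after each COMBINE. This is the computation performed by Clark's formulas [3]. The order of merging is arbitrary and may vary between trials, so we cover both the random order and the minimum-error order [11] used in [12]. Since there are finitely many orders, given leaf posteriors allow only finitely many possibilities for $P_v$.

At an interior node $v$ that has been visited $N\ge1$ times before, the policy moves to a child $i$ chosen as follows:

$$\text{Bayes-UCT2: maximize } B_i=s\,\mu_i+\sqrt{2\ln N}\,\sigma_i. \tag{2}$$

Here $s=1$ at MAX nodes and $s=-1$ at MIN nodes, although the sign plays no role in the proof. Ties, and the choice when $N=0$, are resolved arbitrarily.

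### 3.1 CONVERGENCE PROOFS

Define the *error* of node $v$ by

$$e_v=\int (x-V_v)^2\,P_v(dx)=(\mu_v-V_v)^2+\sigma_v^2. \tag{3}$$

If $e_v\to0$, then $\mu_v\to V_v$ and $\sigma_v\to0$, and by Chebyshev's inequality $P_v$ converges weakly to the point mass at $V_v$. By (3), a leaf has the same error under both forms of inference. All statements below apply to both forms.

*Lemma 1:* On $G$, every leaf $\ell$ that is visited infinitely often has $e_\ell\to0$.

*Proof:* Write $p=p_\ell$. After $W$ wins in $n$ visits, let $Z$ have the $\mathrm{Beta}(\alpha+W,\ \beta+n-W)$ distribution. Expectations below are over $Z$ alone. On $G$ we have $W/n\to p$, so the mean $(\alpha+W)/(\alpha+\beta+n)$ of $Z$ tends to $p$. Its variance is at most $1/n$. Hence $E(Z-p)^2\to0$, and since $h$ is bounded and continuous at $p$, also $E\,h(Z)\to h(p)>0$. The posterior density is proportional to $h$ times the density of $Z$, so

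$$e_\ell=\frac{E\big[h(Z)(Z-p)^2\big]}{E\,h(Z)}\le \sup h\cdot\frac{E(Z-p)^2}{E\,h(Z)}\longrightarrow0. \qquad\square$$

*Lemma 2:* At all times, every node $v$ satisfies

$$\sigma_v>0\qquad\text{and}\qquad e_v\le\sum_{\ell\in L(v)}e_\ell. \tag{4}$$

*Proof:* Give each distribution formed in computing $P_v$ a *target*. The posterior of leaf $\ell$ has target $p_\ell$, COMBINE takes the corresponding max or min of the two targets, and MATCH keeps the target. The target of $P_v$ is then $V_v$.

We show by induction on the operations that each distribution has no atoms, and that its mean squared distance from its target is at most the sum of $e_\ell$ over the leaves from which it was built. A distribution without atoms has positive variance, so this gives (4). The claim holds for a leaf posterior, which has a density.

Suppose COMBINE is applied to $X$ and $Y$, with targets $a$ and $b$. Since $|\max(X,Y)-\max(a,b)|\le\max(|X-a|,|Y-b|)$, we have

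$$E\big(\max(X,Y)-\max(a,b)\big)^2\le E(X-a)^2+E(Y-b)^2.$$

The two inputs are built from disjoint sets of leaves, so the bound is preserved. For every $z$ we also have $\Pr(\max(X,Y)=z)\le\Pr(X=z)+\Pr(Y=z)=0$. The same holds for min.

Suppose MATCH is applied to $X$, with target $a$. It does not change $E(X-a)^2=(EX-a)^2+\operatorname{Var}X$. Since $X$ has no atoms, $\operatorname{Var}X>0$, so the resulting Gaussian has no atoms either. $\square$

*Theorem 1:* (Off-policy convergence) On $G$, under any sampling policy, $e_v\to0$ for every node $v$ such that all leaves in $L(v)$ are visited infinitely often. In particular, if the policy visits every leaf infinitely often, then with probability 1 every $P_v$ converges to the point mass at $V_v$.

*Proof:* By Lemma 1, each term of the finite sum in (4) tends to 0. $\square$

*Theorem 2:* (On-policy convergence) Under policy (2), with probability 1, every node $v$ is visited infinitely often and $P_v$ converges to the point mass at $V_v$.

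*Proof:* Fix a run in $G$. By Theorem 1 it suffices to show that every node is visited infinitely often. The root is. So if the claim fails, there is a deepest node $v$ that is visited infinitely often and has a child $i$ visited only finitely often.

Some other child $j$ of $v$ is visited infinitely often. Because $v$ is deepest, so is every descendant of $j$. Theorem 1 gives $\mu_j\to V_j$ and $\sigma_j\to0$. The leaf posteriors in $L(i)$ eventually stop changing, so $(\mu_i,\sigma_i)$ takes only finitely many values, and each has $\sigma_i>0$ by Lemma 2. Thus $\mu_i-\mu_j$ is bounded, and $\sigma_i-\sigma_j$ is eventually above a positive constant. The visit count $N$ of $v$ tends to infinity, so

$$B_i-B_j=s(\mu_i-\mu_j)+\sqrt{2\ln N}\,(\sigma_i-\sigma_j)\longrightarrow+\infty.$$

Hence $j$ is selected only finitely often, a contradiction. $\square$

## 4 IMPLEMENTATION VARIANTS

### 4.1 CORRELATED GAUSSIANS

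Clark's formulas allow the two inputs of COMBINE to be correlated. The proof of Lemma 2 never uses independence, so Theorem 1 holds for any choice of correlations, even an incorrect one. Theorem 2 also holds, provided a node's distribution is recomputed only when that node is visited. In that case $(\mu_i,\sigma_i)$ is eventually constant in the proof above.

### 4.2 OTHER SAMPLING FORMULAS

The proof of Theorem 2 uses only that the multiplier $\sqrt{2\ln N}$ tends to infinity. Any other such multiplier will do, and $N$ may count all trials instead of visits to the parent.

The proof also covers Bayes-UCT1 of [12]. That policy replaces $\sigma_i$ in (2) by $1/\sqrt{n_i}$, where $n_i$ counts visits to $i$, and tries unvisited children first. Here $1/\sqrt{n_i}$ is eventually a positive constant while $1/\sqrt{n_j}\to0$, so again $B_i-B_j\to+\infty$.

## 5 RELATED WORK

The closest work is section 3.1 of [12], which gives sketches and defers the full proofs. We know of no later published proof of its on-policy theorem. The two theorems are due to its authors. So is the idea that a neglected node keeps a positive variance and must eventually be selected again. Our proof differs from their sketch in four ways.

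1. At the leaves, one ratio of beta expectations replaces the expansion of the log posterior and its Gaussian limit.
2. At interior nodes, inequality (4) replaces the argument that a parent's distribution approaches that of its best child. That argument required distinct sibling values.
3. Gaussian inference needs no argument that the approximation error vanishes, because MATCH does not change the quantity being bounded.
4. On-policy, we compare a neglected node with one sibling. The sketch supposes that all its siblings are sampled infinitely often, and asserts that their bounds converge to their true means.

The last difference also avoids a real difficulty, since infinite sampling does not make a bound converge to the true mean. Take a MAX root with two leaves and $p_1>p_2$. By Theorem 2, leaf 2 is selected infinitely often, and at those times $B_2\ge B_1\ge\mu_1\to p_1$. So $B_2$ does not tend to $p_2$. Our proof needs only $\sigma_j\to0$, and no control of $\sqrt{2\ln N}\,\sigma_j$.

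The ingredients are individually standard. Posterior consistency for coin tossing is classical and is known in greater generality than Lemma 1 [4, 6]. The inequality used for COMBINE is the nonexpansiveness of max, familiar from dynamic programming. Kaufmann and Koolen [8] similarly carry the validity of confidence intervals from the leaves of a minimax tree to all its nodes. Proving consistency by showing that every alternative is sampled infinitely often is a common strategy in Bayesian ranking and selection [5, 10], and has been applied to tree search [13]. Our contribution is to organize the proof around the error (3), so that these ingredients suffice for both forms of inference.

Other analyses of Bayesian tree search concern different policies. Chaouki, Read and Bifet [2] prove almost sure convergence of a Thompson sampling search that uses Clark's approximation. Greshler et al. [7] prove a Bayesian regret bound for Thompson sampling in trees, and use Bayes-UCT2 as an experimental baseline.

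## 6 CONCLUSIONS

We gave complete proofs of off-policy and on-policy convergence for Bayesian MCTS, under exact and Gaussian inference and with ties allowed. They rest on the fact that MAX, MIN and moment matching never produce more mean squared error than their inputs contain in total.

Like the original theorems, our results are asymptotic, concern a fixed finite tree, and ignore the rounding error of grids and lookup tables. Inequality (4) does hold at every trial, so a natural next step is to combine it with lower bounds on leaf visit counts to obtain a convergence rate for Bayes-UCT2.
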